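# Directional Neural Collapse Gives Few-Shot Transfer from Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised representations have small within-class variance along decision axes (directional CDNV, $\tilde V$) and large total within-class variance (classical CDNV, $V$). Existing few-shot guarantees for this regime need a number of shots at least linear in $V$, and $V$ grows with the number of independent tasks the representation supports. We prove that $O(\log V)$ shots suffice for every subgaussian representation, once the learner may use unlabeled features. The feature distribution alone determines a list of $\mathrm{poly}(V)$ linear probes that serves all collapsed tasks at once. For binary tasks and $\log V\ll m\ll V$ shots, we determine the limiting minimax error exactly: it is $\min\{\frac12,\frac{\pi}{2\pi-4}\cdot\frac{4\tilde V}{1+4\tilde V}\}$. Few-shot transfer therefore has a sharp threshold at $\tilde V=(\pi-2)/8$. The logarithm is necessary, and polynomially many shots are needed if either the unlabeled data or the subgaussian assumption is removed. We also prove a multiclass bound, and show that below the threshold a representation carries only polynomially many distinct tasks. The main tool is a new regularity theorem for projections of subgaussian vectors.

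## 1 Introduction

A frozen encoder trained by self-supervised learning (SSL) can often be adapted to many tasks from a few labels each. For supervised encoders, such transfer is explained by neural collapse (Papyan et al., 2020), measured by the class-distance-normalized variance (CDNV) $V$ (Galanti et al., 2022). For SSL encoders $V$ is large. Luthra et al. (2025; 2026a) proposed that the relevant quantity is the *directional* CDNV $\tilde V$, which counts only variance along the line between two class means. They found that it becomes small under many SSL objectives.

Their bounds have leading term $4\tilde V$, but they approach it only when the number of shots $m$ exceeds $V^2$. A later bound for whitened features needs $m\gg V$ (Luthra et al., 2026b). So small $\tilde V$ shows that a good linear classifier exists, while the cost of finding it is still governed by $V$. This is a serious gap in the multitask setting. The signal of one task is within-class variance for every other task, so $M$ independent tasks of equal strength give $V\gtrsim M$. For whitened features in $\mathbb R^d$ one has $V\gtrsim d$, and order $d$ labels would suffice to learn a linear classifier without any collapse. This leaves the main question open:

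> ***Does directional collapse make tasks learnable from few labels when the classical CDNV is large?***

We show that it does, using a resource that SSL has in abundance: unlabeled data. Along the axis of a collapsed task, the unlabeled features concentrate near two points. We prove that a light-tailed distribution has few essentially different directions of this kind. Labels are needed only to choose among them.

### 1.1 Contributions

- **Few-shot transfer from $O(\log V)$ labels.** For any subgaussian feature distribution, one list of $\mathrm{poly}(V)$ probes contains a probe of error $O(\tilde V)+\delta$ for every task whose mean gaps are comparable to the subgaussian scale (Thms. 4.1 and 4.3). We assume no independence, cluster model or log-concavity.

- **The exact error and a sharp threshold.** For binary tasks the leading term is optimal, including its constant, for all $m\ll V$. It is below chance exactly when $\tilde V<(\pi-2)/8$. Further lower bounds show that the logarithm, the unlabeled data and the tail assumption are all needed (Thm. 4.2).

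- **Multitask geometry without independence.** Below the threshold, a representation in $\mathbb R^d$ supports at most $\mathrm{poly}(d)$ weakly correlated tasks. At the threshold it can support $e^{\Omega(d)}$ (Cor. 4.5). This follows from a regularity theorem: any distribution of linear readouts splits into $\mathrm{poly}(d)$ parts, on most of which a readout behaves like a fixed readout plus Gaussian noise (Thm. 4.4).

## 2 Related Work

**Neural collapse and transfer.** Galanti et al. (2022) bound few-shot error by the classical CDNV. Luthra et al. (2025) introduce directional CDNV. Luthra et al. (2026a), our starting point, obtain the optimal leading constant for the nearest-class-centroid (NCC) rule and show that independent collapsed tasks have nearly orthogonal axes. Luthra et al. (2026b) identify the tasks that collapse at the optimum of a whitened SSL objective, and bound the NCC error by $\frac{4\tilde V}{1+4\tilde V}+O(d/m)$ in our normalization. These guarantees all need $m$ to grow at least linearly in $V$.

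**Learning with unlabeled data.** Using the input distribution to build a small cover, and labels to select from it, goes back to Benedek and Itai (1991) and Balcan and Blum (2010). The difficulty is to show that the cover is small. Separators can be recovered without labels in specific models, such as two-component Gaussian mixtures (Davis et al., 2021) and affine images of log-concave product measures with a band removed (Cao and Vempala, 2023). We bound the cover for all subgaussian distributions and all tasks simultaneously.

**Projections and nearly Boolean functions.** Friedgut, Kalai and Naor (2002) showed that a nearly Boolean affine function of independent bits is close to a function of one bit. Cor. 4.5 is a counting analogue without independence. Most projections of a high-dimensional distribution are nearly Gaussian when the direction is uniformly random (Sudakov, 1978; Diaconis and Freedman, 1984), and Jiang et al. (2019) study log-concave directions. We need the direction to be an arbitrary subgaussian vector, for which Lipschitz concentration can fail.

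Our proof borrows three ideas. The first is conditioning driven by an entropy potential (Raghavendra and Tan, 2012), with von Neumann entropy as in Brandão and Harrow (2013). The second is the information bound on selection bias of Russo and Zou (2016). The third is the prediction of a polynomial from a low-information view of its input, suggested by the lower bound of Katz and Trevisan (2000) for locally decodable codes.

## 3 Problem Setup

Fix an encoder $f:\mathcal X\to\mathbb R^d$. Let $\mathcal P$ be the law of $f(x)$ on unlabeled inputs, with mean $\mu$. A *task on $\mathcal P$* consists of $C$ class-conditional feature distributions whose uniform mixture is $\mathcal P$. Class $i$ has mean $\mu_i$ and covariance $\Sigma_i$. With $d_{ij}=|\mu_i-\mu_j|$ and $u_{ij}=(\mu_i-\mu_j)/d_{ij}$, set
$$
\tilde V_{ij}=\frac{u_{ij}^\top\Sigma_iu_{ij}}{d_{ij}^2},\qquad V=\max_{i\ne j}\frac{\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_j}{d_{ij}^2}.
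$$
For binary tasks we use labels $y=\pm1$, with $y=1$ on class 1, and write $\tilde V=(\tilde V_{12}+\tilde V_{21})/2$.

**Tails.** We call $\mathcal P$ *$\sigma$-subgaussian* if $\mathbb E e^{\langle a,f(x)-\mu\rangle}\le e^{\sigma^2|a|^2/2}$ for all $a$. For $L\ge1$, a task is *$L$-separated* if $d_{ij}\ge2\sigma/L$ for all $i\neq j$. Thus $L$ compares the mean gap with the spread in the worst single direction, whereas $V$ sums the spread over all directions. For whitened features, a binary task is $L$-separated with $L=\sigma\sqrt{1+4\tilde V}$, whatever the dimension.

**Downstream classifiers.** The learner receives $m$ independent labeled examples per class. It also knows $\sigma$, $L$, and either $\mathcal P$ or an unlabeled sample from it. Let $\gamma=1-2/\pi$. On centered and rescaled features $z$, the *probe* with weight $a$ predicts $\operatorname{sign}(\langle a,z\rangle-U)$, where $U$ is uniform on $[-\gamma/2,\gamma/2]$. Fixing $U=0$ at most doubles its error.

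For a finite list $\mathcal H$ of classifiers, $\mathrm{err}_m(\mathcal H)$ is the expected test error of the member with the smallest training error. Both errors are averaged over $U$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The letter $K$ denotes absolute constants.

## 4 Theoretical Analysis

### 4.1 Background

**What collapse provides.** For an $L$-separated binary task, put $z=(f(x)-\mu)/\sigma$ and $w=\frac{2\sigma}{d_{12}(1+4\tilde V)}u_{12}$. Then $y\langle w,z\rangle$ has mean $(1+4\tilde V)^{-1}$ and variance $4\tilde V(1+4\tilde V)^{-2}$. Hence
$$
|w|\le L,\qquad \mathbb E\,(y-\langle w,z\rangle)^2=\frac{4\tilde V}{1+4\tilde V},\qquad \mathbb E|z|^2=\frac{d_{12}^2(2V+1)}{4\sigma^2}\le 2V+1. \tag{1}
$$
The last step uses $d_{12}^2/4\le\operatorname{Var}\langle u_{12},f(x)\rangle\le\sigma^2$.

**Many tasks make $V$ large.** In the factor model of Luthra et al. (2026a), $M$ independent signs lie on orthogonal axes and nuisance noise is added. With equal gaps, $V\ge(M-1)/2$, so their bound needs $m\gtrsim M^2$. Yet $L=O(1)$ if the noise is Gaussian with standard deviation at most the gap in each direction.

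**A Gaussian obstruction.** Let $z\sim N(0,I_d)$ and $y=\operatorname{sign}\langle v,z\rangle$. This task has $\tilde V=t_\star:=(\pi-2)/8\approx0.143$. Unlabeled data say nothing about $v$, and a constant advantage over chance takes $\Omega(d)$ labels. Our results show that this is, in effect, the only obstruction.

### 4.2 Results

Define
$$
\mathcal E(t)=\min\Big\{\frac12,\ \frac{\pi}{2\pi-4}\cdot\frac{4t}{1+4t}\Big\}.
$$
Here $\frac{\pi}{2\pi-4}=\frac1{2\gamma}\approx1.376$, and $\mathcal E(t)<\frac12$ exactly when $t<t_\star$.

**Theorem 4.1 (Logarithmically many shots).** *For each $\delta\in(0,1)$ there is $A=A(\delta)$ with the following property. Let $\mathcal P$ be $\sigma$-subgaussian on $\mathbb R^d$ and let $L\ge1$. There is a list $\mathcal H$ of probes, depending only on $(\mathcal P,\sigma,L,\delta)$, such that every $L$-separated binary task on $\mathcal P$ satisfies*
$$
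\log|\mathcal H|\le(2L)^A\log(2+\min\{V,d\}),\qquad \min_{h\in\mathcal H}\mathrm{err}(h)\le\mathcal E(\tilde V)+\delta .
$$
*Consequently, for all $m\ge1$,*
$$
\mathrm{err}_m(\mathcal H)\ \le\ \mathcal E(\tilde V)+\delta+\sqrt{\frac{(2L)^A\log(2+V)}{m}}. \tag{2}
$$
*Bound (2) also holds, in expectation, for a list computed from $N\ge KL^4\delta^{-2}d\log(2L/\delta)$ unlabeled samples.*

**Theorem 4.2 (Optimality).** *For each statement below there are families of binary tasks with arbitrarily large $V$, such that every learner has the stated expected error on some task of the family. In (a), (b) and (d), the tasks share one $\mathcal P$, which the learner knows.*

*(a) (Leading term.) For each $t>0$ there is $L_t$ such that, on $L_t$-separated tasks with $\tilde V\le t$, the error is at least $\mathcal E(t)-K\sqrt{m/V}$.*

*(b) (Number of shots.) Let $L^2\ge1$ and $n\ge16$ be integers. On $L$-separated tasks with $\tilde V=0$ and $V=(L^2n-1)/2$, the error is at least $1/8$ whenever $m\le\frac18L^2\log_2n$.*

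*(c) (Unlabeled data.) Let $0<t\le1/4$. On $\sqrt2$-separated tasks with $\tilde V=t$, a learner that sees only the labeled examples has error at least $\frac12-K_t\sqrt{m/V}$, where $K_t$ depends only on $t$.*

*(d) (Tails.) For each $t>0$ there is $k$ such that, on tasks with $\tilde V\le t$ and whitened features obeying $\|\langle a,z\rangle\|_{L^p}\le p^{k/2}|a|$ for all $a$ and all $p\ge2$, the error is at least $\frac12-K\sqrt{m/V^{1/k}}$.*

**The sharp threshold.** Fix $t$ and $L\ge L_t$, and let $V\to\infty$ with $\log V\ll m\ll V$. Consider $L$-separated binary tasks with directional CDNV at most $t$ and classical CDNV at most $V$. By (2) and part (a), their minimax error converges to $\mathcal E(t)$. Below $t_\star$, order $\log V$ shots beat chance on every such task. From $t_\star$ on, a constant advantage needs order $V$ shots in the worst case.

Luthra et al. (2026a) report that pretraining moves the average directional CDNV from about $[2^{-1},2]$ to about $[2^{-5},2^{-3}]$. These ranges lie on opposite sides of $t_\star$. The comparison is only suggestive, since those values are averages over class pairs and $L$ was not measured.

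For several classes we recover the leading term of Luthra et al. (2026a) up to an absolute constant.

**Theorem 4.3 (Multiclass tasks).** *For each $C\ge2$, $L\ge1$ and $\delta\in(0,1)$ there is $A'$ with the following property. Every $\sigma$-subgaussian $\mathcal P$ determines a list $\mathcal H$ of one-versus-one linear classifiers such that every $L$-separated $C$-class task on $\mathcal P$ satisfies*
$$
\mathrm{err}_m(\mathcal H)\le\frac{200}{C}\sum_{i=1}^C\sum_{j\ne i}\tilde V_{ij}+\delta+\sqrt{\frac{A'\log(2+V)}m}.
$$

### 4.3 Few distinct tasks from small directional CDNV

Call a random vector $z$ *standard subgaussian* if $\mathbb E\cosh\langle a,z\rangle\le e^{|a|^2/2}$ for all $a$. The upper bounds rest on the following theorem, in which labels play no role.

**Theorem 4.4 (Regularity of readouts).** *For each integer $r\ge1$, each $R>0$ and each $\delta\in(0,1)$ there is $A$ with the following property. Let $z\in\mathbb R^n$ be standard subgaussian. Let $W\in\mathbb R^{r\times n}$ be independent of $z$ and finitely supported, with $\|W\|_F\le L$ and $L\ge1$. Then the support of $W$ has a partition into at most $(n+2)^{(2L)^A}$ cells such that, with probability at least $1-\delta$ over $z$ and the cell of $W$, the conditional law of $Wz$ given both either*

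- *has total variance greater than $R$, or*
- *is within Wasserstein-1 distance $\delta$ of the Gaussian with the same mean and covariance.*

Think of $W$ as the readout of an unknown task. Naming its cell takes $O(\log n)$ bits. After that, the remaining uncertainty about the score of a typical test point is Gaussian. A Gaussian cannot concentrate near both $+1$ and $-1$. So if the scores are nearly Boolean, the cell already determines the label. The constant $2/\pi$ in $\gamma$ is the largest squared correlation between a Gaussian and a two-valued variable.

**Corollary 4.5 (Counting collapsed tasks).** *Let $t<t_\star$ and $0<\varepsilon\le(1-2\mathcal E(t))^2$. Let $y^{(1)},\dots,y^{(M)}$ be balanced binary labelings of the same inputs, whose features are $\sigma$-subgaussian in $\mathbb R^d$. Suppose that each is $L$-separated with $\tilde V\le t$, and that $\mathbb E\,y^{(a)}y^{(b)}\le(1-2\mathcal E(t))^2-\varepsilon$ for $a\ne b$. Then*
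$$
M\le\frac2\varepsilon\,(2+d)^{(2L)^{A(\varepsilon/8)}}.
$$

Near-orthogonality of the axes would by itself allow exponentially many tasks. At $t=t_\star$ this happens: Gaussian halfspaces with nearly orthogonal normals give $e^{\Omega(d)}$ tasks whose correlations are below any fixed positive constant.

**Scope.** These results concern the number of labels. The list is found by exhaustive search, and we give no efficient algorithm. The exponent $A(\delta)$ comes partly from a compactness argument, so (2) is not a numerical certificate at practical shot counts. The unlabeled data must follow the class mixture of the task. We take collapse as given and report no experiments.

## Impact Statement

This paper proves mathematical statements about the label cost of adapting frozen representations. We foresee no direct societal risk.

## A Proofs

A standard subgaussian $z$ satisfies $\mathbb Ezz^\top\preceq I$ and $\|\langle a,z\rangle\|_{L^p}\le K\sqrt p\,|a|$. We use two standard facts about mutual information. For any fixed law $Q$ and any function $\Phi$,
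$$
I(z;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid z)\,\|\,Q),\qquad \mathbb E\,\Phi(z,Y)\le I(z;Y)+\sup_{y}\log\mathbb Ee^{\Phi(z,y)}. \tag{3}
$$
The second is the Donsker–Varadhan inequality.

### A.1 Partition into regular cells

For $\eta\in(0,1]$, call a finitely supported random vector $\xi$ *$\eta$-regular* if $\mathbb E\xi=0$, $|\xi|\le1$, and
$$
\operatorname{Var}\langle a,\xi\rangle\le\eta^2|a|^2,\qquad\operatorname{Var}(\xi^\top S\xi)\le\eta^2\|S\|^2
$$
for all vectors $a$ and symmetric matrices $S$. Linear maps of norm at most one preserve this property.

**Lemma A.1.** *Let $w$ be finitely supported in the unit ball of $\mathbb R^n$. Its support has a partition into at most $(n+2)^{8/\eta^5}$ cells with the following property. Outside cells of total mass at most $\eta$, the vector $(w-\bar w)/2$ is $\eta$-regular given the cell, where $\bar w$ is the cell mean.*

*Proof.* Let $\hat w=(1,w,\sqrt{1-|w|^2})/\sqrt2$, a unit vector in $\mathbb R^{n+2}$. Call a cell *good* if $\operatorname{Var}(\hat w^\top S\hat w\mid\text{cell})\le\eta^2$ for all symmetric $S$ with $\|S\|\le1$.

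Good cells have the required property. Indeed, $\langle a,w\rangle$ is a quadratic form in $\hat w$ of norm $|a|$. Also $(w-\bar w)/2=B\hat w$ for the matrix $B=[-\bar w,\ I,\ 0]/\sqrt2$, and $\|B\|\le1$.

Give each cell the matrix $\varrho=\mathbb E[\hat w\hat w^\top\mid\text{cell}]$ and the entropy $H(\varrho)=-\operatorname{tr}\varrho\log\varrho\in[0,\log(n+2)]$. In a bad cell, choose a violating form $q=\hat w^\top S\hat w$ and split the cell according to whether $q>\mathbb Eq$. Let the two parts have conditional masses $p_\pm$ and matrices $\varrho_\pm$. Since $|q|\le1$,
$$
\sum_\pm p_\pm\|\varrho_\pm-\varrho\|_*\ge\sum_\pm p_\pm|\operatorname{tr}S(\varrho_\pm-\varrho)|=\mathbb E|q-\mathbb Eq|\ge\eta^2/2 .
$$
The quantum Pinsker inequality states that $D(\varrho'\|\varrho):=\operatorname{tr}\varrho'(\log\varrho'-\log\varrho)\ge\frac12\|\varrho'-\varrho\|_*^2$ for positive semidefinite matrices of trace one (Watrous, 2018). Thus
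$$
H(\varrho)-\sum_\pm p_\pm H(\varrho_\pm)=\sum_\pm p_\pm D(\varrho_\pm\|\varrho)\ge\eta^4/8 .
$$
Start from the trivial partition. While the bad cells have mass above $\eta$, split all of them. Each round at most doubles the number of cells and lowers the average entropy by at least $\eta^5/8$. So there are at most $8\eta^{-5}\log(n+2)$ rounds. ∎

### A.2 A central limit theorem for subgaussian directions

**Lemma A.2.** *Let $z$ be symmetric and standard subgaussian. Let $S(Y)\succeq0$ satisfy $\operatorname{tr}S(Y)\le a$ and $\|S(Y)\|\le b$. Then $\mathbb E\,z^\top S(Y)z\le2a+4b\,I(z;Y)$.*

*Proof.* For fixed $S$, linearize with a standard Gaussian vector $g$, as in Hsu et al. (2012):
$$
\mathbb Ee^{z^\top Sz/4b}=\mathbb Ee^{\langle S^{1/2}g,z\rangle/\sqrt{2b}}\le\mathbb Ee^{g^\top Sg/4b}=\det(I-S/2b)^{-1/2}\le e^{a/2b}.
$$
Now apply (3). ∎

Define Hermite polynomials by $\sum_j\mathrm{He}_j(s,v)\,\theta^j/j!=e^{\theta s-\theta^2v/2}$.

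**Proposition A.3.** *Let $\xi$ be $\eta$-regular with covariance $\Sigma$, and put $F_k(x)=\mathbb E_\xi\,\mathrm{He}_k(\langle x,\xi\rangle,x^\top\Sigma x)$. For every standard subgaussian $z$ and every $k\ge1$,*
$$
\mathbb E|F_k(z)|\le K_k\,\eta^{1/(42k)},
$$
*where $K_k$ depends only on $k$.*

*Proof.* Since $F_1=F_2=0$, let $k\ge3$. The symbol $\lesssim$ hides constants depending only on $k$. The polynomial $F_k$ is homogeneous of degree $k$, so $F_k(x)=T(x,\dots,x)$ for a symmetric $k$-linear form $T$. Multiplying by an independent sign, we may assume $z$ is symmetric. Projecting onto the range of $\Sigma$, we may assume $\Sigma$ is invertible. Its eigenvalues lie in $(0,\eta^2]$ and sum to at most $1$. Set
$$
\varepsilon=\eta^{1/(21(k-1))},\qquad\text{so that }\eta\le\varepsilon^k\le\varepsilon^3 .
$$
We will reveal $z$ in spectral blocks of $\Sigma$, from large eigenvalues to small, and bound each increment of $F_k$.

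Let $\|x\|_\xi=(\mathbb E_\xi|\langle x,\xi\rangle|^{4k})^{1/4k}$. If $x$ is an orthogonal projection of $z$ or of a standard Gaussian vector, then $\mathbb E\|x\|_\xi^{4k}\lesssim1$ by Fubini's theorem. For $j\le k$, the function $\phi_j=\mathrm{He}_j(\langle x,\xi\rangle,x^\top\Sigma x)$ of $\xi$ satisfies $\|\phi_j\|_4\lesssim\|x\|_\xi^j$. By polarization,
$$
|T(x_1,\dots,x_k)|\lesssim\prod_j\|x_j\|_\xi. \tag{4}
$$

**Step 1: derivative bounds.** For a function $\phi$ of $\xi$, define
$$
b_\phi=\mathbb E[\phi\,\xi],\qquad\Gamma_\phi=\mathbb E[\phi\,(\xi\xi^\top-\Sigma)]=\mathbb E[(\phi-\mathbb E\phi)\,\xi\xi^\top].
$$
The coordinates of $\Sigma^{-1/2}\xi$ are orthonormal in $L^2$. Regularity and duality give the first two bounds below. Bessel's inequality and $|\xi|\le1$ give the other two:
$$
|b_\phi|\le\eta\|\phi\|_2,\quad\|\Gamma_\phi\|_*\le\eta\|\phi\|_2,\quad|\Sigma^{-1/2}b_\phi|\le\|\phi\|_2,\quad\|\Gamma_\phi\Sigma^{-1/2}\|_F\le\|\phi\|_2. \tag{5}
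$$
If $|\phi|\le B$, then also $-2B\Sigma\preceq\Gamma_\phi\preceq2B\Sigma$.

Write $b_j=b_{\phi_j}$ and note that $b_1=\Sigma x$. Differentiating the generating function gives, with $\phi_{-1}=0$,
$$
T(\cdot,x,\dots,x)=b_{k-1}-(k-1)\mathbb E[\phi_{k-2}]\,b_1,
$$
$$
T(\cdot,\cdot,x,\dots,x)=\Gamma_{\phi_{k-2}}-(k-2)(b_{k-3}b_1^\top+b_1b_{k-3}^\top)+(k-2)(k-3)\mathbb E[\phi_{k-4}]\,b_1b_1^\top. \tag{6}
$$

Fix $0<\lambda\le\eta^2$. Let $\Pi$ and $P$ be the spectral projections of $\Sigma$ for $(0,\lambda]$ and $(\lambda/2,\infty)$ respectively. Define the seminorm $[S]=\|\Pi S\Sigma^{-1/2}P\|_F$.

Suppose $|\phi|\le B$, and let $G=\Sigma^{-1/2}\Gamma_\phi\Sigma^{-1/2}$, so that $\|G\|\le2B$. In an eigenbasis of $\Sigma$ with eigenvalues $\nu_i$,
$$
[\Gamma_\phi]^2=\sum_{\nu_i\le\lambda<2\nu_j}\nu_iG_{ij}^2\le\sqrt2\sum_{i,j}\sqrt{\nu_i\nu_j}\,G_{ij}^2=\sqrt2\operatorname{tr}(\Gamma_\phi G)\le3B\eta\|\phi\|_2 .
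$$
For general $\phi$ with $\|\phi\|_4=1$, split $\phi$ at level $B=\eta^{-1/3}$. The part $\phi\mathbf 1_{|\phi|>B}$ has $L^2$ norm at most $1/B$, and the last bound in (5) applies to it. Hence $[\Gamma_\phi]\le3\eta^{1/3}\|\phi\|_4$ for all $\phi$.

From (5) we also have $[b_\phi b_{\phi'}^\top]\le\eta\|\phi\|_2\|\phi'\|_2$ and $|\Pi b_\phi|\le\sqrt\lambda\|\phi\|_2$. Substituting into the two derivative formulas and polarizing gives
$$
|\Pi\,T(\cdot,x_2,\dots,x_k)|\lesssim\sqrt\lambda\prod_{j\ge2}\|x_j\|_\xi,\qquad[T(\cdot,\cdot,x_3,\dots,x_k)]\lesssim\eta^{1/3}\prod_{j\ge3}\|x_j\|_\xi. \tag{7}
$$

In Steps 2–4, $u=\Pi'z$, where $\Pi'\preceq\Pi$ is a spectral projection of $\Sigma$.

**Step 2: first-order terms.** *If $x_j=P_jz$ for spectral projections $P_j\preceq P$, then*
$$
\mathbb E|T(u,x_2,\dots,x_k)|\lesssim\varepsilon^7. \tag{8}
$$
Let $s=\varepsilon^{-14}$, so that $s^{(k-1)/2}\eta^{1/3}=1$. With independent standard Gaussian vectors $g_j$, put
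$$
Y_j=x_j+\sqrt{s\lambda}\,\Sigma^{-1/2}Pg_j,\qquad v=\Pi'T(\cdot,x_2,\dots,x_k),\qquad\hat v=\Pi'T(\cdot,Y_2,\dots,Y_k).
$$
Then $\hat v$ is a function of $Y=(Y_2,\dots,Y_k)$, and $\mathbb E[\hat v\mid z]=v$ by multilinearity. Taking $Q$ in (3) to be the law of the noise,
$$
I(z;Y)\le\sum_j\frac{\mathbb E\,x_j^\top\Sigma x_j}{2s\lambda}\le\frac k{s\lambda}.
$$
The noise has covariance at most $2sI$, so $\|Y_j\|_\xi$ has $L^{4k}$ norm $\lesssim\sqrt s$. Telescoping,
$$
\hat v-v=\sum_{j=2}^k\Pi'T(\cdot,Y_2,\dots,Y_{j-1},Y_j-x_j,x_{j+1},\dots,x_k).
$$
Averaged over $g_j$, the squared norm of the $j$th term is at most
$$
s\lambda\,[T(\cdot,\cdot,Y_2,\dots,Y_{j-1},x_{j+1},\dots,x_k)]^2 .
$$
By (7) and Hölder's inequality, its expectation is $\lesssim\lambda s^{k-1}\eta^{2/3}=\lambda$. Also $\mathbb E|v|^2\lesssim\lambda$ by (7). Hence $\mathbb E|\hat v|^2\lesssim\lambda$.

Apply Jensen's inequality, then Cauchy–Schwarz, then Lemma A.2 with $S(Y)$ the projection onto the span of $\hat v$:
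$$
\mathbb E|\langle z,v\rangle|\le\mathbb E|\langle z,\hat v\rangle|\le(\mathbb E|\hat v|^2)^{1/2}\,(2+4I(z;Y))^{1/2}\lesssim\sqrt{\lambda+1/s}\lesssim\varepsilon^7 .
$$
Since $\langle z,v\rangle=T(u,x_2,\dots,x_k)$, this is (8).

**Step 3: second-order terms.** Let $n(\lambda)$ be the number of eigenvalues above $\lambda$. *If $\lambda\,n(\lambda)\le\varepsilon^6$ and $x=(I-\Pi)z$, then*
$$
\mathbb E|T(u,u,x,\dots,x)|\lesssim\varepsilon^{3/2}. \tag{9}
$$
Let $B=\varepsilon^{-3/2}$ and $Y=x+(I-\Pi)g/B$, with $g$ a standard Gaussian vector. By (3), $I(z;Y)\le B^2n(\lambda)/2$. By (4), replacing every $x$ by $Y$ changes the left side of (9) by $\lesssim1/B$.

Since $u^\top\Sigma Y=0$, formula (6) gives $T(u,u,Y,\dots,Y)=u^\top\Gamma_\phi u$, where $\phi$ is $\phi_{k-2}$ evaluated at $Y$. Write $\phi=\phi'+\phi''$ with $\phi'=\phi\mathbf 1_{|\phi|\le B}$. Then
$$
|u^\top\Gamma_{\phi''}u|\le\|\phi''\|_2\|u\|_\xi^2\le\|\phi\|_4^2\|u\|_\xi^2/B,
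$$
which has expectation $\lesssim1/B$.

The matrix $\Pi'\Gamma_{\phi'}\Pi'$ depends only on $Y$. It has trace norm at most $\eta B$ and operator norm at most $2B\lambda$. Lemma A.2, applied to its matrix absolute value, gives
$$
\mathbb E|u^\top\Gamma_{\phi'}u|\le2\eta B+4B^3\lambda\,n(\lambda)\lesssim\varepsilon^{3/2}.
$$
This proves (9).

**Step 4: higher-order terms.** *If $\operatorname{tr}(\Pi'\Sigma)\le\varepsilon$, $x=(I-\Pi)z$, and $u$ appears at least three times, then*
$$
\mathbb E|T(u,\dots,u,x,\dots,x)|\lesssim\varepsilon^{3/2}. \tag{10}
$$
The variable $|\Pi'\xi|^2\in[0,1]$ has mean at most $\varepsilon$ and variance at most $\eta^2$. Therefore
$$
\mathbb E\|u\|_\xi^{4k}\lesssim\mathbb E|\Pi'\xi|^{4k}\lesssim\varepsilon^{2k}+\eta^2\lesssim\varepsilon^{2k}.
$$
Now (10) follows from (4) and Hölder's inequality.

**Step 5: assembling the blocks.** Let $\lambda_j=2^{-j}\eta^2$ for $j\ge0$. *Band* $j$ consists of the eigenvalues in $(\lambda_j/2,\lambda_j]$, and finitely many consecutive bands cover the spectrum. Let $c_j$ be the sum of the eigenvalues above $\lambda_j$.

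Call band $j$ *marked* if $(c_j,c_{j+1}]$ contains a multiple of $\varepsilon$, and *crowded* if $\lambda_jn(\lambda_j)>\varepsilon^6$. At most $1/\varepsilon$ bands are marked. At most $2/\varepsilon^6$ are crowded, because $\sum_j\lambda_jn(\lambda_j)\le2\operatorname{tr}\Sigma\le2$.

The unmarked bands form at most $2/\varepsilon$ maximal runs, each with eigenvalue sum at most $\varepsilon$. Remove the initial crowded bands from each run, and call any nonempty remainder a *light block*. Make every other band a *single block*. There are at most $3/\varepsilon^6$ single blocks.

Order the blocks by decreasing eigenvalue. For a block starting at band $j$, take $\lambda=\lambda_j$. Let $u$ be the component of $z$ in this block, and let $x=(I-\Pi)z$ be its component in the earlier blocks. Then $F_k(z)$ is the sum over blocks of
$$
F_k(x+u)-F_k(x)=\sum_{i=1}^k\binom ki\,T(\underbrace{u,\dots,u}_{i},x,\dots,x).
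$$
For a single block, both $u$ and $x$ lie in the range of $P$, so (8) bounds every term. For a light block, (8) bounds the term $i=1$, (9) bounds $i=2$, and (10) bounds $i\ge3$. Altogether,
$$
\mathbb E|F_k(z)|\lesssim\varepsilon^{-6}\varepsilon^7+\varepsilon^{-1}\varepsilon^{3/2}\lesssim\varepsilon^{1/2}\le\eta^{1/(42k)}. \qquad ∎
$$

### A.3 Proof of Theorem 4.4

**Finitely many moments suffice.** We claim that there are $k$, $\alpha>0$ and a finite set $\Theta$ of unit vectors in $\mathbb R^r$, depending only on $(r,R,\delta)$, with the following property. If $X\in\mathbb R^r$ is centered, $\mathbb E|X|^2\le R$, and
$$
|\mathbb E\,\mathrm{He}_j(\langle\theta,X\rangle,\operatorname{Var}\langle\theta,X\rangle)|\le\alpha\qquad(\theta\in\Theta,\ 1\le j\le k), \tag{11}
$$
then $X$ is within Wasserstein-1 distance $\delta$ of $N(0,\operatorname{Cov}X)$.

Suppose not. Take a counterexample $X_i$ for $k=i$, $\alpha=1/i$, and the first $i$ points of a dense sequence of unit vectors. Along a subsequence, the laws converge and $\operatorname{Cov}X_i\to S$.

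Each monomial $s^j$ is a combination of the $\mathrm{He}_l(s,v)$ with coefficients polynomial in $v$. The coefficient of $\mathrm{He}_0$ is the $j$th moment of $N(0,v)$. So for each $\theta$ in the dense sequence, all moments of $\langle\theta,X_i\rangle$ converge to those of $N(0,\theta^\top S\theta)$. By the method of moments and continuity of characteristic functions, the limit law is $N(0,S)$. Bounded second moments upgrade the convergence to Wasserstein-1. Since $N(0,\operatorname{Cov}X_i)$ has the same limit, this is a contradiction.

**Verifying the moment conditions.** Apply Lemma A.1 to $W/L\in\mathbb R^{rn}$. On a regular cell with mean $\bar W$, each $\xi_\theta=(W-\bar W)^\top\theta/2L$ is $\eta$-regular. For $X=(W-\bar W)z$ we have $\langle\theta,X\rangle=2L\langle z,\xi_\theta\rangle$. Given $z$ and the cell, the left side of (11) is therefore $(2L)^j|F_j(z)|$, with $F_j$ defined from $\xi_\theta$.

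By Prop. A.3 and Markov's inequality, (11) fails with probability at most
$$
\eta+\alpha^{-1}|\Theta|\,(2L)^k\,\eta^{1/(42k)}\sum_{j\le k}K_j .
$$
Since $2L\ge2$, this is at most $\delta$ for $\eta=(2L)^{-A_0}$ and a large enough $A_0=A_0(r,R,\delta)$. The number of cells is at most $(rn+2)^{8(2L)^{5A_0}}$, which has the required form. ∎

### A.4 From regularity to a single list

Let $b\ge1$ and $\kappa\in\{0,1\}$. Call a measurable function $\Psi(s,x)=\psi(s,x)-\kappa|x|^2$ on $\mathbb R^r\times\mathbb R^r$ *admissible* if:

- $\Psi\le1$, $|\psi(s,0)|\le b$, and $\psi(s,\cdot)$ is $b$-Lipschitz for every $s$;
- $\mathbb E\,\Psi(\mathbb EX,X)\le0$ for every Gaussian vector $X$, possibly degenerate.

**Lemma A.4.** *Let $\Psi$ be admissible, $L\ge1$ and $\delta\in(0,1)$. Let $z$ be standard subgaussian with $\mathbb E|z|^2\le\tau$, and put $\Delta(\bar W,W)=\mathbb E\,\Psi(\bar Wz,Wz)$. The ball $\{\|W\|_F\le L\}$ has a subset $\mathcal H$ with $\log|\mathcal H|\le(2L)^A\log(2+\tau)$ such that*
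$$
\min_{\bar W\in\mathcal H}\Delta(\bar W,W)\le\delta\quad\text{for every $W$ in the ball.}
$$
*If $\kappa=1$, then $A$ depends only on $(r,b,\delta)$. If $\kappa=0$, it may also depend on $L$.*

*Proof.* It suffices to prove the bound with $6\delta$ in place of $\delta$.

**Reduction to a net.** Let $P$ project onto the eigenspaces of $\mathbb Ezz^\top$ with eigenvalue at least $(\delta/bL)^2$. Its rank is $n\le\tau(bL/\delta)^2$. We have $\mathbb E|Wz|^2\ge\mathbb E|WPz|^2$ and $\mathbb E|W(I-P)z|\le\delta/b$. Hence
$$
\Delta(\bar W,W)\le\Delta(\bar W,WP)+\delta .
$$
Moreover, $\Delta(\bar W,\cdot)$ is $(b+2L)$-Lipschitz on the ball. Let $\mathcal N$ be a net of mesh $\delta/(b+2L)$ in $\{W=WP,\ \|W\|_F\le L\}$, with $\log|\mathcal N|\le rn\log(1+2L(b+2L)/\delta)$. It remains to achieve $\Delta\le4\delta$ on $\mathcal N$.

**Covering a fixed fraction.** Let $W$ be uniform on a nonempty subset of $\mathcal N$. Apply Thm. 4.4 to $Pz$ with accuracy $\delta/b$. Take $R=(b+1)^2$ if $\kappa=1$, and $R=L^2/\delta$ if $\kappa=0$. Let $\bar W$ be the mean of the cell of $W$. We bound $\mathbb E\Delta(\bar W,W)$ by conditioning on $z$ and the cell.

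- The exceptional event of Thm. 4.4 contributes at most $\delta$, because $\Psi\le1$.
- Suppose $Wz$ is close to the matching Gaussian. Its mean is $\bar Wz$, the second moments agree, and $\psi$ is $b$-Lipschitz. So the conditional mean of $\Psi$ is at most $\delta$.
- Suppose the total variance exceeds $R$. If $\kappa=1$, the conditional root mean square $S$ of $|Wz|$ exceeds $b+1$, so the conditional mean of $\Psi$ is at most $b+bS-S^2\le0$. If $\kappa=0$, this case has probability at most $\delta$, since $\mathbb E|Wz|^2\le L^2$.

Thus $\mathbb E\Delta(\bar W,W)\le3\delta$. Also $\Delta\ge-B$ with $B=b+bL+L^2$. So $\Delta(\bar W,W)\le4\delta$ for at least a fraction $\delta/(B+4)$ of the subset.

**Iteration.** Start with all of $\mathcal N$. Add the cell means to $\mathcal H$, delete the points they cover, and repeat on the remaining points. This ends within $1+(B+4)\delta^{-1}\log|\mathcal N|$ rounds. Each round adds at most $(n+2)^{(2L)^{A_1}}$ matrices, where $A_1$ is the exponent from Thm. 4.4. Taking logarithms gives the size bound. ∎

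**Selection from a list.** For a fixed classifier, the training error is an average of $Cm$ independent $[0,1]$-valued variables, and its mean is the test error. By Hoeffding's lemma, the expected maximum over $\mathcal H$ of test error minus training error is at most $\sqrt{\log|\mathcal H|/(2Cm)}$. Therefore
$$
\mathrm{err}_m(\mathcal H)\le\min_{h\in\mathcal H}\mathrm{err}(h)+\sqrt{\log|\mathcal H|/(2Cm)}. \tag{12}
$$

### A.5 Proofs of Theorem 4.1 and Corollary 4.5

Let $\rho(s)$ be $2s/\gamma$ clipped to $[-1,1]$. The probe with weight $a$ has mean prediction $\rho(\langle a,z\rangle)$. Define
$$
\Psi(s,x)=\max_{y=\pm1}\{\gamma(1-y\rho(s))-(y-x)^2\}=\gamma-1+|2x-\gamma\rho(s)|-x^2 .
$$
For any labeling $y$ and any $a,w$, this definition gives
$$
2\gamma\,\mathrm{err}(a)=\gamma\,\mathbb E[1-y\rho(\langle a,z\rangle)]\le\mathbb E(y-\langle w,z\rangle)^2+\Delta(a,w). \tag{13}
$$
The term $\Delta(a,w)$ does not involve the labels.

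**Lemma A.5.** *This $\Psi$ is admissible with $\kappa=1$ and $b=2$.*

*Proof.* We have $\Psi\le2\gamma<1$, and the bounds on $\psi$ are immediate. For the Gaussian condition, let $X=s+cg$ with $g\sim N(0,1)$. Let $y$ attain the maximum in $\Psi(s,X)$, and put $e=\mathbb Ey$.

Choose $\theta\in[0,\infty]$ with $\Pr(|g|\le\theta)=|e|$. Among $\pm1$-valued variables with mean $e$, a threshold function of $g$ maximizes $|\mathbb Eyg|$. Hence $(\mathbb Eyg)^2\le\frac2\pi e^{-\theta^2}$, where here and in the next sentence $e^{-\theta^2}$ means $\exp(-\theta^2)$. The square $[-\theta,\theta]^2$ lies in the disc of radius $\sqrt2\theta$, so comparing their Gaussian measures gives $(\mathbb Ey)^2\le1-e^{-\theta^2}$. Therefore $\operatorname{Cov}(y,g)^2\le\frac2\pi\operatorname{Var}y$, and
$$
\mathbb E(y-X)^2\ge(e-s)^2+\operatorname{Var}y-\operatorname{Cov}(y,g)^2\ge(e-s)^2+\gamma(1-e^2).
$$
It follows that
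$$
\mathbb E\Psi(s,X)\le\gamma(e^2-e\rho(s))-(e-s)^2 .
$$
If $|s|\le\gamma/2$, the right side equals $(\gamma-1)e^2-s^2\le0$. If $s>\gamma/2$ and $e\ge0$, both of its terms are nonpositive. If $s>\gamma/2$ and $e<0$, it is at most its value at $s=\gamma/2$. The case $s<-\gamma/2$ is symmetric. ∎

**Proof of Theorem 4.1, known $\mathcal P$.** Apply Lemma A.4 to $z=(f(x)-\mu)/\sigma$, with $r=1$, $\tau=\mathbb E|z|^2$ and accuracy $2\gamma\delta$. Add the weight $a=0$, whose error is $1/2$. By (1), $\tau\le\min\{2V+1,d\}$, which gives the size bound after enlarging $A$. Equations (1) and (13) give a probe with error at most $\mathcal E(\tilde V)+\delta$. Then (12) gives (2).

**Proof of Theorem 4.1, unlabeled sample.** Let $\hat\mu$ be the mean of half of the sample. By Markov's inequality, $|\hat\mu-\mu|^2\le\delta\sigma^2/L^2$ with probability at least $1-\delta$. Condition on such a $\hat\mu$, and set $z=(f(x)-\hat\mu)/(\sqrt2\sigma)$. Then
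$$
\mathbb E\cosh\langle a,z\rangle\le e^{|a|^2/4}\cosh(|a|/\sqrt2)\le e^{|a|^2/2},\qquad\mathbb E|z|^2\le V+1 .
$$
The weight $\sqrt2w$ has norm at most $2L$. Its squared loss exceeds that in (1) by at most $\delta$, because the residual in (1) has mean zero.

Let $\mathcal N$ be a net of mesh $\delta/8L$ in the ball of radius $2L$, with $\log|\mathcal N|\le d\log(33L^2/\delta)$. Since $|\Psi(s,x)|\le2+2x^2$, each variable $\Psi(\langle a,z\rangle,\langle w,z\rangle)$ has subexponential norm $O(L^2)$. Let $\hat\Delta(a,w)$ be its average over the other half of the sample. By Bernstein's inequality (Vershynin, 2018) and a union bound, $|\hat\Delta-\Delta|\le\delta$ on $\mathcal N\times\mathcal N$ with probability at least $1-\delta$.

Choose a smallest $\mathcal H\subseteq\mathcal N$ such that $\min_{a\in\mathcal H}\hat\Delta(a,w)\le3\delta$ for all $w\in\mathcal N$, taking $\mathcal H=\emptyset$ if there is none. Then add $a=0$.

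The function $\Delta$ is $2$-Lipschitz in $a$ and $(2+4L)$-Lipschitz in $w$. On the good event, the list of Lemma A.4 for radius $2L$ is therefore feasible after rounding to $\mathcal N$. This bounds $|\mathcal H|$. On the same event, every $w$ in the ball has some $a\in\mathcal H$ with $\Delta(a,w)\le5\delta$. Now (12) and (13) give (2) with $O(\delta)$ in place of $\delta$. Rescale $\delta$ and enlarge $A$. ∎

**Proof of Corollary 4.5.** Let $c=1-2\mathcal E(t)$, and take the list of Thm. 4.1 with $\delta=\varepsilon/8$. Assign each task a probe whose mean prediction $h$ satisfies $\mathbb E\,hy\ge c-\varepsilon/4>0$. If $J$ tasks share a probe, Cauchy–Schwarz gives
$$
J^2(c^2-\varepsilon/2)\le\Big(\mathbb E\,h\sum_ay^{(a)}\Big)^2\le J+J^2(c^2-\varepsilon),
$$
where the sum runs over those tasks. Hence $J\le2/\varepsilon$. ∎

### A.6 Proof of Theorem 4.3

Let $r=\binom C2$. Index $x\in\mathbb R^r$ by pairs $i<j$, and set $x_{ji}=-x_{ij}$. Let $c(s)$ be the class $i$ with $s_{ij}>0$ for all $j\ne i$ if there is one, and class 1 otherwise. Define
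$$
q_i(x)=\sum_{j\ne i}(x_{ij}-1)^2,\qquad\Psi(s,x)=\max_{y\in[C]}\big\{\mathbf 1[y\ne c(s)]-50\min(q_y(x),1)\big\}.
$$

**Admissibility.** The first condition holds with $\kappa=0$ and $b=100$. For the second we use the dilation inequality of Lovász and Simonovits (1993); see also Guédon (1999). It states that every log-concave random vector $Z$ satisfies
$$
\Pr(|Z|\ge\theta a)\le\Pr(|Z|\ge a)^{(\theta+1)/2}\qquad(a>0,\ \theta\ge1).
$$

Let $X$ be Gaussian with mean $s$. The convex sets $B_i=\{q_i<1\}$ are disjoint, since $x_{ij}>0$ on $B_i$ for all $j\ne i$. Fix $i\ne c(s)$. Then $s\notin B_i$, so $B_i$ is disjoint from its reflection in $s$. Thus $\Pr(X\in B_i)\le1/2$.

Put $p_i=\Pr(q_i(X)<1/25)$. The dilation inequality for $Z=(X_{ij}-1)_{j\ne i}$, with $a=1/5$ and $\theta=5$, gives
$$
\tfrac12\ge\Pr(X\in B_i)\ge1-(1-p_i)^3 .
$$
Hence $p_i\le1/4$, and then $\Pr(X\in B_i)\ge2p_i$. So $p_i\le\Pr(1/25\le q_i(X)<1)$.

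These last events are disjoint, and on each of them all $q_j(X)$ are at least $1/25$. For any label $y$ coupled with $X$, we conclude that
$$
\Pr(y\ne c(s))\le\Pr(q_y\ge\tfrac1{25})+\sum_{i\ne c(s)}p_i\le2\Pr(q_y\ge\tfrac1{25})\le50\,\mathbb E\min(q_y,1).
$$
Taking $y$ to be the maximizer in $\Psi(s,X)$ proves admissibility.

**The list.** The vector $z=((f(x)-\mu)/\sigma,\,1)$ is standard subgaussian. The variance of $\mathcal P$ in each direction is at most $\sigma^2$, so $|\mu_i-\mu|\le\sigma\sqrt C$. This gives $\mathbb E|z|^2\le1+C+4CV$. Define $W$ by
$$
(Wz)_{ij}=\frac2{d_{ij}}\Big\langle u_{ij},\,f(x)-\frac{\mu_i+\mu_j}2\Big\rangle .
$$
Each row has squared norm at most $L^2(1+C)$, so $\|W\|_F\le LC^{3/2}$. On class $i$, the score $(Wz)_{ij}$ has mean $1$ and variance $4\tilde V_{ij}$. Therefore, for every $\bar W$,
$$
\Pr(c(\bar Wz)\ne y)\le50\,\mathbb E\,q_y(Wz)+\Delta(\bar W,W)=\frac{200}C\sum_i\sum_{j\ne i}\tilde V_{ij}+\Delta(\bar W,W).
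$$
Lemma A.4 with radius $LC^{3/2}$, together with (12), finishes the proof. ∎

## B Optimality of the Leading Term and the Assumptions

This appendix proves Thm. 4.2. We identify a possibly randomized classifier with its mean prediction $h$, which takes values in $[-1,1]$.

### B.1 Two preliminary facts

For centered whitened features $z\in\mathbb R^d$, put $B=|\mathbb E\,yz|^2$. Since $(\Sigma_1+\Sigma_2)/2=I-\mu_1\mu_1^\top$, we have, as in Luthra et al. (2026b),
$$
d_{12}^2=4B,\qquad\frac{4\tilde V}{1+4\tilde V}=1-B,\qquad V=\frac{d-B}{2B}. \tag{14}
$$

Next, let $v$ be uniform on the unit sphere of $\mathbb R^n$. Suppose that, for each fixed $h$, a function $R_h(v)$ is odd and $b$-Lipschitz. Concentration on the sphere (Vershynin, 2018) gives $\log\mathbb Ee^{\theta R_h(v)}\le K\theta^2b^2/n$. Apply (3) and optimize over $\theta$. For any classifier $\hat h$ learned from data $S$, this yields
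$$
\mathbb E\,R_{\hat h}(v)\le Kb\sqrt{I(v;S)/n}. \tag{15}
$$

An example is $R_h(v)=\mathbb E[h(g)\operatorname{sign}\langle v,g\rangle]$ with $g\sim N(0,I_n)$. It is $1$-Lipschitz, because halfspaces with normals $v,v'$ disagree with probability $\angle(v,v')/\pi\le|v-v'|/2$.

### B.2 The leading term: part (a)

Let $q=2\mathcal E(t)$, and first suppose $q<1$. For a unit vector $v\in\mathbb R^n$, generate an example in one of two ways.

- With probability $1-q$, draw a uniform sign $y$ and set $z=(y/\sqrt{1-q},\,0)$.
- With probability $q$, draw $g\sim N(0,I_n)$ and set $z=(0,\,g/\sqrt q)$ and $y=\operatorname{sign}\langle v,g\rangle$.

The law of $z$ does not depend on $v$. It is whitened and $\sigma$-subgaussian with $\sigma^2=\max\{1/q,1/(1-q)\}$. If $q=1$, delete the first coordinate and take $\sigma=1$.

In both cases $B=1-q+2q/\pi=1-q\gamma$. By (14), $\tilde V=\min\{t,t_\star\}$ and $V\asymp n$. The task is $L_t$-separated with $L_t=\sigma/\sqrt B$.

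Each class-conditional law has density at most $2$ with respect to $\mathcal P$. For uniform $v$, (3) therefore gives $I(v;S)\le2m\log2$. By (15), the Gaussian branch alone contributes expected error at least $\frac q2(1-K\sqrt{m/n})$. This proves (a).

### B.3 The number of shots: part (b)

Let $J=L^2$, and divide $\mathbb R^{Jn}$ into $J$ blocks of size $n$. To draw $z$, choose a uniform block, fill it with independent uniform signs, and set the other coordinates to zero. This law is $1$-subgaussian.

A task selects one coordinate in each block, and $y$ is the selected coordinate of the active block. The projection of $z$ on the decision axis equals $y/\sqrt J$. Hence $\tilde V=0$, $d_{12}=2/L$ and $V=(Jn-1)/2$.

Select the coordinates independently and uniformly. Suppose that $s$ labeled examples fall in the block of the test point. The posterior of the selected coordinate is uniform on the $Z$ coordinates of that block which agree with the labels, and $Z\sim1+\mathrm{Bin}(n-1,2^{-s})$. Given the data and the test point, the mean of the label is an average of $Z$ independent signs. So the correlation of any prediction with the label is at most
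$$
\sqrt{\mathbb E[1/Z]}\le\sqrt{2^s/n}.
$$
We have $\mathbb Es=2m/J\le\frac14\log_2n$, so $s\le\frac12\log_2n$ with probability at least $1/2$. On that event the correlation is at most $n^{-1/4}\le1/2$, and the error is at least $1/4$. This proves (b).

### B.4 Unlabeled data: part (c)

For a unit vector $v\in\mathbb R^n$, let $Q_v=N(v,\,I-(1-4t)vv^\top)$. Let $z=yZ$, where $y$ is a uniform sign and $Z\sim Q_v$ is independent of it. Then $\sigma^2=2$ is valid, $d_{12}=2$, $\tilde V=t$ and $V\asymp n$. The formula for Gaussian relative entropy gives
$$
\mathrm{KL}(Q_v\|N(0,I))=\tfrac12(4t-\log4t),\qquad\mathrm{KL}(Q_v\|Q_{v'})\le\frac{|v-v'|^2}{4t}.
$$
For uniform $v$, the first identity and (3) give $I(v;S)\le m(4t-\log4t)$. By the second bound and Pinsker's inequality, the odd function $R_h(v)=\mathbb E[y\,h(z)]$ is $(2t)^{-1/2}$-Lipschitz. The error equals $(1-R_h(v))/2$, so (15) proves (c).

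### B.5 Tails: part (d)

Let $g\sim N(0,I_n)$ and $y=\operatorname{sign}\langle v,g\rangle$. Let $z$ list the orthonormal Hermite polynomials in $g$ of degrees $1,\dots,k$. These features are centered and whitened. Gaussian hypercontractivity gives $\|\langle a,z\rangle\|_{L^p}\le(p-1)^{k/2}|a|$ for $p\ge2$.

Here $B$ is the squared norm of the projection of the one-dimensional sign function onto polynomials of degree at most $k$. It does not depend on $n$ or $v$, is at least $2/\pi$, and tends to $1$ as $k\to\infty$. By (14), $\tilde V\le t$ for some $k=k(t)$, and $n/K\le V\le(n+1)^k$.

The feature vector $z$ is a function of $g$. So the argument of part (a) with $q=1$ gives error at least $\frac12-K\sqrt{m/n}$. Since $n\ge V^{1/k}/2$, this proves (d). ∎
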